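# A SHORT PROOF OF THE RATIO 1.52 FOR METRIC FAULT TOLERANT FACILITY ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *fault tolerant facility allocation* (FTFA), any number of facilities may be opened at each of $n_f$ sites, and each of $n_c$ cities must be connected to a prescribed number of distinct facilities. Shen and Xu [*SIAM J. Discrete Math.*, 27 (2013), pp. 1584–1609] state that metric FTFA has a deterministic 1.52-approximation algorithm running in time $O(Rn^3)$, where $R$ is the largest requirement and $n=\max\{n_f,n_c\}$. We give a short proof of this statement for arbitrary requirements, using a different algorithm. It scales a fractional solution, cuts it greedily into bundles of unit volume without consulting the requirements, and opens one facility per bundle. The analysis needs no splitting of cities, no dual solution, and no factor-revealing LP. A change of algorithm is necessary: we show that the one proposed by Shen and Xu has ratio above 1.57.

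**Key words.** approximation algorithms, facility location, fault tolerance, LP rounding

**AMS subject classifications.** 68W25, 90B80

## 1. Introduction

An instance of FTFA consists of a set $\mathcal F$ of $n_f$ sites and a set $\mathcal C$ of $n_c$ cities. Each facility opened at site $i$ costs $f_i\ge0$, and connecting city $j$ to it costs $c_{ij}\ge0$. City $j$ needs $r_j\ge1$ distinct facilities, which may share a site. Let $y_i$ count the facilities at $i$, and let $x_{ij}$ count those that $j$ uses. The problem is

$$
\begin{array}{ll}
\text{minimize} & \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to} & \sum_i x_{ij}\ge r_j\quad\text{for all } j,\\
& x_{ij}\le y_i\ \text{ and }\ x_{ij},y_i\in\mathbb Z_{\ge0}\quad\text{for all } i,j.
\end{array}\tag{1.1}
$$

All instances in this paper are *metric*: $c_{ij}\le c_{ih}+c_{i'h}+c_{i'j}$ for all sites $i,i'$ and cities $j,h$. We write $OPT$ for the optimum of (1.1), and put $R=\max_jr_j$, $n=\max\{n_f,n_c\}$, and $a^+=\max\{a,0\}$. Running times count arithmetic operations. The case $R=1$ is *uncapacitated facility location* (UFL).

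### 1.1. Related work

For UFL, Mahdian, Ye, and Zhang [10] obtained the ratio 1.52 from the greedy algorithm of Jain et al. [8] by means of a factor-revealing LP. Byrka and Aardal [1] reached 1.5 by combining that greedy algorithm with a scaled version of the rounding of Chudak and Shmoys [4]. Li [9] reached 1.488 by choosing the scale at random. Recent work on iterative rounding [2, 11, 7] attains the hardness threshold $1.463\ldots$ of Guha and Khuller [5]. These results concern unit requirements.

FTFA, also called fault tolerant facility placement, was introduced by Xu and Shen [14]. Their journal paper [13, Theorem 3.11] states the ratio 1.52 and the time $O(Rn^3)$ for a multiphase version of the algorithm of [10]. Yan and Chrobak [15] reported that the analysis in [14] is flawed. They proved the ratio 1.575, improving on the ratio 1.7245 known when each site holds at most one facility [3]. Their *adaptive partitioning* splits every city into unit demands and divides the fractional solution among them, subject to a list of invariants.

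The closest work is that of Rybicki and Byrka [12], who report the ratio 1.515. When some $r_j$ equals 1, they run the algorithm of [15] with about a thousand scales and take the ratio from a numerically solved factor-revealing LP. Their preprint only outlines this case. Both [15] and [12] start from an exact LP optimum.

### 1.2. Our technique

Several ingredients are borrowed. Disjoint unit bundles for fault tolerant problems appear in [15, 6]. Ranking clusters by maximum plus mean distance comes from [1], and Lemma 2.4 is a form of the distance estimates in [1, 9]. For UFL, the bound in Claim 2.1 is due to Li [9], as is the idea of drawing the scale from an atom plus a uniform distribution. Counting the open facilities near a city all together, rather than demand by demand, appears in [3, 12]. We prove what we use of these ideas.

The simplification is that Li's bound holds unchanged for every requirement, and can be proved without partitioning any city's demand. One greedy bundling gives each city $j$ a list of $r_j$ distinct backup bundles. At each radius we count the backups that are already available, and bound the remaining shortage with Bernoulli's inequality. What is left is one inequality in one variable, which follows from convexity and a small table.

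### 1.3. Our results

We prove that metric FTFA with arbitrary requirements has a deterministic 1.52-approximation algorithm with running time $O(Rn^3)$ (Theorem 3.3). The only outside result in the proof is a general solver for packing and covering LPs [16], and it is needed only for the time bound.

These are the ratio and the running time of [13, Theorem 3.11]. Read as an assertion about the particular algorithm of [13], that theorem is false (Proposition 4.1). We do not prove the bifactor or $k$-facility statements of [13].

Section 2 gives a randomized rounding with ratio $41/27<1.519$. Section 3 makes it deterministic within the time bound. Section 4 contains the counterexample.

## 2. Randomized approximation

### 2.1. Problem formulation

Call a real vector $y\ge0$ *feasible* if $\sum_iy_i\ge R$. For a city $j$ and a radius $t\ge0$, let

$$y(j,t)=\sum_{i:\,c_{ij}\le t}y_i,\qquad q_j(t)=\min\{1,\ y(j,t)/r_j\}.$$

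Given $y$, city $j$ does best to use its nearest $r_j$ units. Of these, $(r_j-y(j,t))^+$ lie farther away than $t$. Its connection cost is therefore

$$C_j(y)=\int_0^\infty(r_j-y(j,t))^+\,dt=r_j\int_0^\infty(1-q_j(t))\,dt.\tag{2.1}$$

Put $F(y)=\sum_if_iy_i$ and $\operatorname{cost}(y)=F(y)+\sum_jC_j(y)$. Problem (1.1) asks for a feasible integer vector of least cost.

### 2.2. The algorithm

Represent site $i$ by a half-open interval of length $\gamma y_i$, where $\gamma$ is a scale, and let $\Omega$ be the disjoint union of these intervals. A *point* of $\Omega$ has the same distances to the cities as its site. The *volume* $|U|$ of a set $U\subseteq\Omega$ is its total length.

**ALGORITHM 1.** Bundle rounding.

Input: a feasible vector $y$ and a scale $\gamma\in[1,2]$.

Output: a feasible integer vector $Y$.

1. Initially all points are free. While the free volume is at least 1, do the following.
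   - (a) Each city proposes the unit volume $U$ of free points nearest to it, taking sites one at a time. The *score* $s(U)$ is the maximum plus the mean of the distances from that city to the points of $U$.
   - (b) A proposal of least score becomes a *bundle*, with the proposing city as its *center*. Its points cease to be free.
2. Draw one uniformly random point from each bundle. If a free volume $v<1$ remains, draw a uniformly random free point with probability $v$. All draws are independent.
3. Open one facility at the site of each drawn point, and let $Y_i$ be the number opened at $i$.

There are $\lfloor|\Omega|\rfloor\ge R$ bundles, so $Y$ is always feasible. For any $S\subseteq\Omega$, the number of drawn points in $S$ is a sum of independent 0–1 variables and has mean $|S|$. In particular, $\mathbb E\,F(Y)=\gamma F(y)$.

### 2.3. Analysis

**High-level analysis.** For $q\in[0,1]$, define

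$$H(\gamma,q)=e^{-\gamma q}-e^{-\gamma}+e^{-\gamma}\bigl(\gamma(1-q)+(3-\gamma)\,\mathbf 1[\gamma q<1]\bigr).$$

**CLAIM 2.1.** *For every feasible $y$, every $\gamma\in[1,2]$, and every city $j$,*

$$\mathbb E\,C_j(Y)\le r_j\int_0^\infty H(\gamma,q_j(t))\,dt.$$

We prove the claim below. It reduces the problem to choosing a distribution for $\gamma$.

**THEOREM 2.2.** *Suppose that a random scale $\gamma\in[1,2]$ satisfies*

$$\mathbb E\,\gamma\le\lambda\qquad\text{and}\qquad\mathbb E\,H(\gamma,q)\le\lambda(1-q)\quad\text{for all }q\in[0,1].\tag{2.2}$$

*Then Algorithm 1 with this scale has expected cost at most $\lambda\operatorname{cost}(y)$.*

*Proof.* The expected facility cost is at most $\lambda F(y)$. Averaging Claim 2.1 over $\gamma$ and using (2.1) gives $\mathbb E\,C_j(Y)\le\lambda C_j(y)$. ∎

**Analysis of one city.** Fix $\gamma$ and $j$, and write $r=r_j$ and $q=q_j$. Lay the intervals of $\Omega$ along $[0,|\Omega|)$ in order of distance from $j$. The distance $d(x)$ from $j$ to the point $x$ is then a nondecreasing step function. Let

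$$\rho=\max_{x<r}d(x),\qquad a_p=\int_{p-1}^pd(x)\,dx\quad(p=1,\dots,r).$$

The points within distance $t$ of $j$ form an initial segment of volume $\gamma y(j,t)$. Hence

$$|\{x<\gamma r:d(x)\le t\}|=\gamma r\,q(t),\qquad\int_0^{\gamma r}d=\gamma C_j(y),\qquad\gamma q(t)<1\iff t<\rho.\tag{2.3}$$

The first lemma finds the backup bundles of $j$.

**LEMMA 2.3.** *There are distinct bundles $U_1,\dots,U_r$, each meeting $[0,r)$, with $s(U_p)\le\rho+a_p$.*

*Proof.* Let $p\le r$. As long as fewer than $p$ bundles meet $[0,r)$, at least a unit volume of $[0,p)$ is free. During that time step 1 cannot stop, and $j$ has a proposal of score at most $\rho+a_p$. So a $p$th bundle meeting $[0,r)$ is eventually formed, and its score is at most $\rho+a_p$. Call it $U_p$. ∎

The second lemma bounds the distance to a backup when its draw is known to avoid a given set.

**LEMMA 2.4.** *Let $U$ be a bundle meeting $[0,r)$, and let $W\subseteq U$ have volume $w<1$. The mean of $d$ on $U\setminus W$ is at most $s(U)+\rho+\int_W(d-\rho)$.*

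*Proof.* Let $h$ be the center of $U$, and let $z(x)$ be the distance from $h$ to $x$. Let $M$ be the maximum of $z$ on $U$, and let $\bar z\le M$ be its mean on $U\setminus W$. Thus $s(U)=M+(1-w)\bar z+\int_Wz$.

Put $L=\min_i(c_{ij}+c_{ih})$. Then $L\le d+z$ everywhere, and so $L\le\rho+M$ because $U$ meets $[0,r)$. The metric inequality gives $d\le L+z$. The mean in question is therefore at most

$$
\begin{aligned}
L+\bar z&=(1-w)(L+\bar z)+w(L+\bar z)\\
&\le(1-w)(\rho+M+\bar z)+\int_W(d+z+M)\\
&=s(U)+\rho+\int_W(d-\rho).\qquad∎
\end{aligned}
$$

*Proof of Claim 2.1.* For $p=1,\dots,r$, define

$$D_p=2\rho+a_p+\int_{U_p\cap[r,\gamma r)}(d-\rho),\qquad W_p=\{x\in U_p:\ x<\gamma r,\ d(x)\le D_p\}.$$

We have $d\le\rho$ on $[0,r)$ and $d\ge\rho$ elsewhere. So $D_p\ge\rho$, and by the two lemmas the mean of $d$ on $U_p\setminus W_p$ is at most $D_p$ whenever that set is nonempty. Since the bundles are disjoint, (2.3) gives

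$$\sum_pD_p\le2r\rho+\int_0^rd+\int_r^{\gamma r}(d-\rho)=\gamma C_j(y)+(3-\gamma)r\rho.\tag{2.4}$$

Give a point $x$ the *nominal distance* $D_p$ if $x\in U_p\setminus W_p$ for some $p$, and $d(x)$ otherwise. The nominal distance is at most $D_p$ throughout $U_p$, and at most $d(x)$ whenever $x<\gamma r$.

Reveal all the draws, except that for a draw in $U_p\setminus W_p$ we reveal only that it lies in this set. Using this information, connect $j$ to $r$ drawn points of least nominal distance. A concealed draw is still uniform on $U_p\setminus W_p$, so its expected distance is at most its nominal distance. Let $N(t)$ be the number of drawn points of nominal distance at most $t$. As in (2.1), we obtain

$$\mathbb E\,C_j(Y)\le\int_0^\infty\mathbb E\,(r-N(t))^+\,dt.\tag{2.5}$$

Fix $t$. Let $k$ be the number of indices $p$ with $D_p\le t$, and put $m=r-k$. We show that

$$\mathbb E\,(r-N(t))^+\le m\,e^{-\gamma q(t)}.\tag{2.6}$$

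Each of these $k$ bundles contributes 1 to $N(t)$, so we may assume $m\ge1$. Remove them from $\{x<\gamma r:d(x)\le t\}$ and call the remaining set $S$. If $k>0$, then $t\ge\rho$ and hence $\gamma q(t)\ge1$. In all cases, therefore,

$$|S|\ge\gamma r\,q(t)-k\ge m\gamma q(t).$$

Let $X$ be the number of drawn points in $S$, so that $N(t)\ge k+X$. It is a sum of independent 0–1 variables whose means $\pi_1,\pi_2,\dots$ add up to $|S|$. Bernoulli's inequality gives $(m-X)^+\le m(1-1/m)^X$, with $0^0=1$. Consequently

$$\mathbb E\,(m-X)^+\le m\prod_l(1-\pi_l/m)\le m\,e^{-|S|/m},$$

which proves (2.6).

Now $m$ is the number of indices $p$ with $t<D_p$. So (2.5) and (2.6), together with $q\le1$, yield

$$\mathbb E\,C_j(Y)\le\sum_p\int_0^{D_p}e^{-\gamma q(t)}dt\le r\int_0^\infty\bigl(e^{-\gamma q(t)}-e^{-\gamma}\bigr)dt+e^{-\gamma}\sum_pD_p.$$

Insert (2.4), and then substitute $C_j(y)=r\int_0^\infty(1-q(t))\,dt$ and $\rho=\int_0^\infty\mathbf 1[\gamma q(t)<1]\,dt$. This gives the claim. ∎

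**Performance of Algorithm 1.** It remains to choose the scale.

**LEMMA 2.5.** *Let $\gamma=4/3$ with probability $4/9$, and otherwise let $\gamma$ be uniform on $[4/3,2]$. Then (2.2) holds with $\lambda=41/27$.*

*Proof.* The mean of $\gamma$ is $\frac49\cdot\frac43+\frac59\cdot\frac53=\frac{41}{27}$. Write $\mathbb E\,H(\gamma,q)=K(q)+A(q)$, where

$$K(q)=\mathbb E\,e^{-\gamma q}-\mathbb E\,e^{-\gamma}+(1-q)\,\mathbb E\,\gamma e^{-\gamma},\qquad A(q)=\mathbb E\bigl[(3-\gamma)e^{-\gamma}\,\mathbf 1[\gamma q<1]\bigr].$$

The function $K$ is convex and $K(1)=0$. Its values come from

$$\mathbb E\,e^{-\gamma q}=\tfrac49e^{-4q/3}+\tfrac5{6q}\bigl(e^{-4q/3}-e^{-2q}\bigr),\qquad\mathbb E\,\gamma e^{-\gamma}=\tfrac{137}{54}e^{-4/3}-\tfrac52e^{-2}.$$

The function $A$ is constant on $[0,\frac12]$ and zero on $[\frac34,1]$. On $[\frac12,\frac34)$,

$$A(q)=\tfrac{35}{27}e^{-4/3}-\tfrac56(2-1/q)\,e^{-1/q}.$$

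In the following table $K$ and $A$ are rounded up, and the last row is rounded down. The last column uses the left limit of $A$.

| $q$ | 0 | 0.50 | 0.55 | 0.60 | 0.65 | 0.70 | 0.75 |
|---|---|---|---|---|---|---|---|
| $K(q)$ | 1.1064 | 0.4120 | 0.3616 | 0.3136 | 0.2680 | 0.2245 | 0.1829 |
| $A(q)$ | 0.3417 | 0.3417 | 0.3172 | 0.2893 | 0.2592 | 0.2276 | 0.1953 |
| $\lambda(1-q)$ | 1.5185 | 0.7592 | 0.6833 | 0.6074 | 0.5314 | 0.4555 | 0.3796 |

Every column satisfies $K+A\le\lambda(1-q)-0.001$. On $[0,\frac12]$ and on $[\frac34,1]$ the function $K+A$ is convex, so the endpoint values suffice.

On $[\frac12,\frac34)$, put $g=1/q\le2$. Then

$$A''(q)=\tfrac56\,g^3e^{-g}(g^2-6g+6)\ge\tfrac56\cdot8e^{-2}\cdot(-2)>-2.$$

Thus $K(q)+A(q)+q^2$ is convex there. Between two adjacent columns in this range, $K+A$ therefore exceeds its chord by at most $0.025^2<0.001$. ∎

**COROLLARY 2.6.** *With the scale of Lemma 2.5, Algorithm 1 rounds any feasible $y$ to a solution of expected cost at most $\frac{41}{27}\operatorname{cost}(y)$.*

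## 3. Deterministic approximation

### 3.1. The algorithm

The gap between $41/27$ and 1.52 lets us solve the LP approximately and try only a constant number of scales. The steps are routine, and we make no attempt to keep the constant in the running time small.

**ALGORITHM 2.** Deterministic bundle rounding.

1. Compute a feasible $y$ with $\operatorname{cost}(y)\le1.0005\,OPT$ and all $y_i\le R$.
2. For every multiple $\gamma$ of $1/3000$ in $[4/3,2]$, run Algorithm 1, fixing the draws by the method of conditional expectations.
3. Return the cheapest solution found.

### 3.2. Analysis

Step 1 uses the following theorem of Young [16, Theorem 1(i)]. Suppose that a system $Qx\ge a$, $Px\le b$, $x\ge0$ with nonnegative data, $\mu$ constraints, and $\nu$ nonzero coefficients has a solution. Then a deterministic algorithm finds $x\ge0$ with $Qx\ge a$ and $Px\le(1+\varepsilon)b$ in time $O(\nu\log(\mu)/\varepsilon^2)$.

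**LEMMA 3.1.** *Step 1 can be carried out in time $O(Rn^3)$.*

*Proof.* Serving city $j$ alone costs $r_j\min_i(f_i+c_{ij})$. Let $\Lambda$ be the largest of these amounts, so that $\Lambda\le OPT\le n\Lambda$. If $\Lambda=0$, put $y_i=R$ at the sites of cost zero and $y_i=0$ elsewhere.

Otherwise let $\varepsilon=10^{-4}$ and $t_k=(1+\varepsilon)^k\varepsilon\Lambda/(nR)$. Let $\ell=O(\log(nR))$ be the first index with $t_\ell\ge n\Lambda$. Consider the covering LP

$$
\begin{array}{ll}
\text{minimize} & F(y)+\sum_j\sum_{0\le k<\ell}(t_{k+1}-t_k)z_{jk}\\
\text{subject to} & y(j,t_k)+z_{jk}\ge r_j\quad\text{for all } j\text{ and }0\le k<\ell,\\
& y(j,t_\ell)\ge r_j\quad\text{for all } j,\qquad y,z\ge0.
\end{array}\tag{3.1}
$$

In any solution of (3.1), the vector $y$ is feasible. By (2.1), $\operatorname{cost}(y)$ exceeds the objective by at most $nRt_0\le\varepsilon\,OPT$.

Conversely, an optimal solution of (1.1) has no connection longer than $t_\ell$. It satisfies (3.1) when $z_{jk}$ counts the connections of $j$ longer than $t_k$. A connection of length $c$ then contributes at most $(1+\varepsilon)c$, so (3.1) has optimum at most $(1+\varepsilon)OPT$.

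Replace the objective by the constraint that it be at most a budget $(1+\varepsilon)^l\Lambda$. Run Young's algorithm for each of the $O(\log n)$ such budgets between $\Lambda$ and $(1+\varepsilon)^2n\Lambda$, stopping each run at its time bound, and keep the best output that satisfies (3.1). Some budget lies between $(1+\varepsilon)OPT$ and $(1+\varepsilon)^2OPT$, so

$$\operatorname{cost}(y)\le\bigl((1+\varepsilon)^3+\varepsilon\bigr)OPT\le1.0005\,OPT.$$

Replacing $y_i$ by $\min\{y_i,R\}$ preserves feasibility and does not increase the cost. The LP has $O(n^2\log(nR))$ nonzero coefficients, so the total time is $O(n^2\log^3(nR))=O(Rn^3)$. ∎

**LEMMA 3.2.** *Given $\gamma\in[1,2]$ and a feasible $y$ with all $y_i\le R$, one can find in time $O(Rn^3)$ an outcome of Algorithm 1 whose cost is at most the expected cost.*

*Proof.* Sort the sites once for each city. There are at most $2nR$ bundles, and each is formed in time $O(n^2)$.

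A bundle contained in one site involves no random choice. A bundle meeting $b\ge2$ sites exhausts at least $b-1$ of them. Hence, including the leftover volume, there are $O(n)$ random choices of a site, with $O(n)$ possible outcomes in total. Fix these choices in turn, each time minimizing the conditional expected cost.

The facility cost is linear in the draws. By (2.1), the connection cost is a weighted sum of $O(n^2)$ terms $(r_j-Y(j,t))^+$. For each term, let $X_k$ count the facilities within distance $t$ of $j$ that come from random choices after the $k$th. Tabulate $\phi_k(u)=\mathbb E\,(u-X_k)^+$ for $u=1,\dots,R$, with $\phi_k(u)=0$ for $u\le0$. If the $k$th choice falls within distance $t$ with probability $\pi$, then

$$\phi_{k-1}(u)=\pi\,\phi_k(u-1)+(1-\pi)\,\phi_k(u).$$

All the tables are thus filled in time $O(Rn^3)$. With them, each of the $O(n)$ conditional expectations takes time $O(n^2)$. ∎

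**THEOREM 3.3.** *Algorithm 2 is a deterministic 1.52-approximation algorithm for metric FTFA with arbitrary requirements, and it runs in time $O(Rn^3)$.*

*Proof.* The time bound follows from Lemmas 3.1 and 3.2. For the ratio, draw $\gamma$ as in Lemma 2.5 and round it up to a multiple $\gamma'$ of $1/3000$.

Running Algorithm 1 on $y$ with scale $\gamma'$ is the same as running it on the larger vector $(\gamma'/\gamma)y$ with scale $\gamma$. Enlarging $y$ can only increase $q_j$, and $H$ is nonincreasing in $q$. So the bound of Claim 2.1 for $\gamma$ and $y$ also holds for this run. Its expected cost, averaged over $\gamma$, is at most

$$\Bigl(\frac{41}{27}+\frac1{3000}\Bigr)F(y)+\frac{41}{27}\sum_jC_j(y)\le1.519\operatorname{cost}(y)\le1.52\,OPT.$$

By Lemma 3.2, the solution returned in step 3 costs no more. ∎

## 4. Discussion

### 4.1. The multiphase greedy algorithm

Algorithm 6 of [13] multiplies the opening costs by $\delta=1.504$ and runs phases $p=1,\dots,R$. In phase $p$, each city with $r_j\ge p$ raises a budget $t$ from zero and offers $(t-c_{ij})^+$ to every site $i$. A facility opens when the offers to its site reach the scaled cost. A city connects once its budget reaches an open facility that it does not yet use. For the rest of the phase it offers only what it would save by switching. A final augmentation step may add facilities, but closes none.

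**PROPOSITION 4.1.** *On metric instances, this algorithm has ratio at least $(4+\delta)/(2+\delta)$, which exceeds 1.57 for $\delta=1.504$.*

*Proof.* Take a tree with unit edges, made of $k\ge2$ paths $s,g_l,o_l$ $(l=1,\dots,k)$ that share the root $s$. The root is a site of cost $2k^2/\delta$, and each leaf $o_l$ is a site of cost $(2k+2)/\delta$. Place $k$ cities of requirement 1 at every $g_l$, and one city of requirement $k$ at the root.

In phase 1, a leaf is offered at most $2k+1$ while $t\le3$. The root is offered $t+k^2(t-1)^+$, which reaches $2k^2$ at some $t\in(1,3)$. So the root opens and all cities connect to it.

Only the root city takes part in the other $k-1$ phases. It already uses every open facility, so each of these phases opens a new one. The final cost is therefore at least

$$\frac{2k^2+(k-1)(2k+2)}{\delta}+k^2.$$

Opening one facility at each leaf instead costs $k(2k+2)/\delta+k^2+2k$ in total. Let $k\to\infty$. ∎

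The analysis in [13] verifies its dual constraints with the full opening cost available afresh in every phase. The dual values of the phases then need not sum to a lower bound on the optimum.

### 4.2. Bifactor guarantees

With $\delta=1$, the same instances refute the 1.61-, $(1.11,1.78)$-, and $(1,2)$-guarantees stated for Algorithm 4 of [13]. That algorithm pays at least $(5-o(1))k^2$, while the leaf solution has facility cost $(2+o(1))k^2$ and connection cost $(1+o(1))k^2$. Theorem 3.3 supersedes the ratio 1.61. We leave open whether some other algorithm achieves the two bifactor guarantees for nonuniform requirements.
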